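# Bregman Divergences and Exponential Families: A Bijection up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every regular exponential family determines a Bregman divergence, but many Bregman divergences come from no exponential family. We ask how closely, in ratio, a given divergence can be matched by one that does. For every Bregman divergence on an interval, we determine the best ratio up to an absolute constant: it is the best constant in a three-point inequality for the reciprocal of the second derivative. The result extends to coercive separable divergences, with a constant independent of the dimension. We also show that self-concordant divergences, separable or not, correspond in the same sense to log-concave families. These results carry the bijection theorem of Banerjee, Merugu, Dhillon and Ghosh over to explicitly described classes of divergences.

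## 1 Introduction

A parametric clustering method can be specified by a distortion function or by a generative model. Banerjee, Merugu, Dhillon and Ghosh [BMDG03] linked the two. Their bijection theorem writes the densities of an exponential family as $\exp(-D_\phi(x,\mu))f_\phi(x)$, where $D_\phi$ is a Bregman divergence, and asserts that every Bregman divergence arises in this way.

The second assertion needs a hypothesis, because the conjugate $\phi^*$ need not be the log-partition function of any measure. The journal version [BMDG05] therefore restricts it to *regular* divergences, for which the kernel $\exp\phi^*(\theta+\theta')$ is positive semidefinite. This criterion involves matrices of all sizes and forces $\phi$ to be real analytic. When it fails, it does not say whether some exponential family comes close.

For clustering, the relevant notion of closeness is multiplicative. If an exponential family has a divergence lying between $D_\phi$ and $KD_\phi$, then the two clustering objectives agree within a factor $K$ on every data set. Let $\Delta(\phi)$ be the infimum of such $K$. Our main result (Theorem 1) states that every Bregman divergence on an interval satisfies

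$$\kappa(\phi)\le\Delta(\phi)\le K_0\,\kappa(\phi).$$

Here $K_0$ is an absolute constant, and $\kappa(\phi)$ is the least $\kappa$ for which $V=1/\phi''$ obeys

$$V(\lambda a+(1-\lambda)b)\le\kappa\,[\lambda V(a)+(1-\lambda)V(b)+\lambda(1-\lambda)(a-b)^2].$$

In particular, the classical inequality $V''\ge-2$ is, up to a constant factor, the only constraint on the variance function of a natural exponential family. No growth condition, boundary condition or additional smoothness is assumed.

In higher dimensions we treat separable divergences (Theorem 2) and self-concordant ones (Theorem 3). We do not characterize arbitrary non-separable divergences, and the value of $K_0$ given by our proof is very large.

Section 2 contains the definitions. Section 3 constructs a base measure whose variance has prescribed order as a function of the natural parameter. Section 4 transfers the construction to the expectation parameter and proves the main theorem. Section 5 treats log-concave families, section 6 states the resulting bijections and their meaning for clustering, and section 7 discusses earlier work.

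We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. The constants $K_i$ and $C_i$ are absolute, $x_+=\max(x,0)$, and $\preceq$ is the semidefinite order.

## 2 Preliminaries

Throughout, $S\subseteq\mathbb R^d$ is open and convex, $\phi:S\to\mathbb R$ is strictly convex and differentiable, and

$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle x-y,\nabla\phi(y)\rangle .$$

We call $D_\phi$ **coercive** if all the sets $\{y\in S:D_\phi(x,y)\le c\}$ are compact.

### 2.1 Exponential families

The following facts can be found in [BN78]. Let $\nu$ be a measure on $\mathbb R^d$ that is not concentrated on a hyperplane. Suppose that the set $\Gamma_\nu$ on which $\psi_\nu(\theta)=\log\int e^{\langle\theta,x\rangle}d\nu$ is finite has nonempty interior. The family generated by $\nu$ consists of the distributions $P_\theta=e^{\langle\theta,x\rangle-\psi_\nu(\theta)}\nu$.

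The mean $\mu=\nabla\psi_\nu(\theta)$ maps $\operatorname{int}\Gamma_\nu$ diffeomorphically onto the **mean space** $S_\nu$. The covariance at mean $\mu$ is the **variance function** $V_\nu(\mu)$, and it is real analytic. The conjugate $\phi_\nu=\psi_\nu^*$ satisfies $\nabla\phi_\nu(\mu)=\theta$ and $\nabla^2\phi_\nu=V_\nu^{-1}$. Writing $D_\nu=D_{\phi_\nu}$, we have

$$\frac{dP_\theta}{d\nu}(x)=\exp(-D_\nu(x,\mu))\,e^{\phi_\nu(x)}\qquad\text{whenever }\phi_\nu(x)<\infty. \tag{1}$$

The family is **regular** if $\Gamma_\nu$ is open. In that case $S_\nu$ is the interior of the convex hull of the support, and $D_\nu$ is coercive.

**Lemma 1** (Pearson's inequality [Pea16]) *If $d=1$, then $V_\nu(\mu)+\mu^2$ is convex.*

**Proof:** Write $V=V_\nu$ and let $Y$ be the centered variable. Its third and fourth cumulants are $k_3=VV'$ and $k_4=VV'^2+V^2V''$. By Cauchy–Schwarz, $k_3^2=(E[Y(Y^2-V)])^2\le V(k_4+2V^2)$. This reduces to $V''\ge-2$. ∎

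**Lemma 2** *Let $D_\phi$ be coercive, let $S\subseteq S_\nu$, and suppose that $D_\nu\ge cD_\phi$ on $S\times S$ for some $c>0$. Then the family is regular and $S_\nu=S$.*

**Proof:** The set $\Gamma'=\nabla\phi_\nu(S)$ is open. If $\Gamma'\ne\Gamma_\nu$, there is a segment $[\theta_0,\theta_1]\subseteq\Gamma_\nu$ whose only point outside $\Gamma'$ is $\theta_1$. On $[\theta_0,\theta_1)$ the quantity

$$D_\nu(\mu(\theta_0),\mu(\theta))=\psi_\nu(\theta)-\psi_\nu(\theta_0)-\langle\theta-\theta_0,\mu(\theta_0)\rangle$$

is bounded, by convexity. Hence $\mu(\theta)$ stays in a compact subset of $S$, and $\theta$ stays in a compact subset of $\Gamma'$. This is a contradiction. ∎

### 2.2 Distortion and the three-point index

**Definition 1** *The **distortion** $\Delta(\phi)\in[1,\infty]$ is the infimum of the numbers $K$ for which some family with $S_\nu\supseteq S$ satisfies*

$$D_\phi\le D_\nu\le KD_\phi\quad\text{on }S\times S. \tag{2}$$

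For $d=1$, let $V_-(\mu)$ and $V_+(\mu)$ be the lower and upper limits of $(x-\mu)/(\phi'(x)-\phi'(\mu))$ as $x\to\mu$. Both equal $1/\phi''(\mu)$ when the second derivative exists.

**Definition 2** *The **three-point index** $\kappa(\phi)$ is the least $\kappa$ such that, for all $a,b\in S$ and $\lambda\in[0,1]$,*

$$V_+(\lambda a+(1-\lambda)b)\le\kappa\,[\lambda V_-(a)+(1-\lambda)V_-(b)+\lambda(1-\lambda)(a-b)^2]. \tag{3}$$

*We set $\kappa(\phi)=\infty$ if there is no such $\kappa$, or if $V_-=0$ or $V_+=\infty$ at some point.*

For a nonnegative function $f$ on an interval and $c>0$, put

$$\operatorname{env}_cf(x)=\inf\{\lambda f(a)+(1-\lambda)f(b)+c\lambda(1-\lambda)(a-b)^2:\ x=\lambda a+(1-\lambda)b\}.$$

Then $\operatorname{env}_cf(x)+cx^2$ is the convex envelope of $f(x)+cx^2$, and (3) says that $V_+\le\kappa\operatorname{env}_1V_-$.

## 3 Construction in the Natural Parameter

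In this section we build a base measure as a sum of two-point measures, each attached to a supporting line of a convex function. We first estimate one such measure, then a separated collection of them, and finally choose the collection.

Fix $\delta=10^{-3}$. Let $J$ be a nondegenerate compact interval, let $\psi\in C^2(J)$, and write $m=\psi'$, $u=\psi''$ and $\sigma=\sqrt u$. We assume that

$$u>0,\qquad\log u\text{ is Lipschitz},\qquad\log u+\delta\psi\text{ is convex}. \tag{4}$$

Let $B(\theta,t)=D_\psi(\theta,t)=\int_t^\theta(\theta-s)u(s)\,ds$. For $s$ between $t$ and $\theta$,

$$B(\theta,t)=B(\theta,s)+B(s,t)+(m(s)-m(t))(\theta-s)\ge B(\theta,s)+B(s,t). \tag{5}$$

For a finitely supported measure $\nu$, put $Q_\theta=e^{\theta x-\psi(\theta)}\nu$. These measures need not have mass one. They are related by

$$Q_\theta(dx)=\exp\big((x-m(t))(\theta-t)-B(\theta,t)\big)\,Q_t(dx). \tag{6}$$

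Let $G_\nu(\theta)$ be the Gram matrix of the functions $1$ and $(x-m(\theta))/\sigma(\theta)$ in $L^2(Q_\theta)$. It is linear in $\nu$, and our aim is to make it comparable to the identity. The reflection $(\theta,x)\mapsto(-\theta,-x)$ preserves the whole setting, and "by symmetry" refers to it.

### 3.1 Tangents

**Definition 3** *A **tangent** is a triple $\alpha=(t,L,\epsilon)$ with $t\in J$, $L\in\mathbb R$, $\epsilon=\pm1$ and $\epsilon L\ge0$, such that*

$$u(\theta)\ge u(t)\,e^{L(\theta-t)-\delta B(\theta,t)}\qquad\text{for all }\theta\in J. \tag{7}$$

Condition (7) says that $L+\delta m(t)$ is a subgradient of $\log u+\delta\psi$ at $t$. So at each $t$ the admissible slopes $L$ form a nonempty interval.

Given a tangent and a point $\theta\in J$, we abbreviate

$$\tau=\theta-t,\quad B=B(\theta,t),\quad\ell=\sqrt{L^2+u(t)},\quad p=u(t)/\ell^2,\quad r=pe^{L\tau},\quad\rho=pe^{\epsilon\ell\tau}.$$

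We also define

$$g_\alpha(\theta)=\log\frac{u(\theta)}{u(t)}-L\tau+2\delta B .$$

This is the gap between the convex function $\log u+2\delta\psi$ and a supporting line at $t$. From (7) and the definitions,

$$g_\alpha(\theta)\ge\delta B,\qquad\ell^2r=u(t)e^{L\tau}=u(\theta)\,e^{2\delta B-g_\alpha(\theta)}. \tag{8}$$

Let $\nu_\alpha$ be the measure on the two points $y_k=m(t)+\epsilon k\ell$, $k=1,2$, for which $Q_t\{y_k\}=p^k$. By (6), it has $Q_\theta\{y_k\}=\rho^ke^{-B}$.

**Lemma 3** *Let $A=u(t)\int_t^\theta(\theta-s)e^{L(s-t)}ds$.*

*(a) If $\ell|\tau|\ge1$, then $r\lesssim A$. In all cases $r\lesssim e^{2\delta B}$.*

*(b) We have $\rho\lesssim re^{B/10}$. If $B\le3/\delta$, then $\rho\asymp r$.*

*(c) Between $t$ and $\theta$ we have $u\le\bar u:=e^{\delta B}\max(u(t),u(\theta))$. Moreover $(m(\theta)-m(t))^2\le2B\bar u$.*

*(d) $\operatorname{tr}G_{\nu_\alpha}(\theta)\lesssim e^{-g_\alpha(\theta)}+re^{-B/2}$.*

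**Proof:** Let $h(z)=(e^z-1-z)/z^2$, with $h(0)=1/2$. By (7),

$$A=u(t)\tau^2h(L\tau)\le Be^{\delta B}. \tag{9}$$

The function $h$ is positive and continuous, and $h\ge1/2$ on $[0,\infty)$. Its behavior at $\pm\infty$ shows that $h(z)\gtrsim e^z/(1+z^2)$ and $h(z)\gtrsim1/(1+|z|)$.

(a) If $\ell|\tau|\ge1$, then $1+L^2\tau^2\le2\ell^2\tau^2$, so $A\gtrsim r$. Otherwise $r\le ep\le e$. In both cases (9) gives $r\lesssim e^{2\delta B}$.

(b) We have $\rho/r=e^{\epsilon(\ell-|L|)\tau}$ and $0\le\ell-|L|\le u(t)/\ell\le\sigma(t)$. If $\epsilon\tau\le0$, then $\rho\le r$.

If $\epsilon\tau>0$, then $L\tau\ge0$, and (9) gives $u(t)\tau^2/2\le Be^{\delta B}$. At the point where $\sigma(t)|\tau|=40$, this forces $B\ge400$. Beyond that point, convexity gives $B\ge10\sigma(t)|\tau|$. Hence $\sigma(t)|\tau|\le40+B/10$, which proves the first claim.

For the second, put $w=u(t)|\tau|/\ell\le\ell|\tau|$. Then

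$$A\gtrsim\frac{u(t)\tau^2}{1+\ell|\tau|}=w\,\frac{\ell|\tau|}{1+\ell|\tau|}\ge\frac{w^2}{1+w}.$$

If $B\le3/\delta$, then $A\lesssim1$, and so $|\log(\rho/r)|\le w\lesssim1$.

(c) The function $\log u(s)+\delta B(s,t)$ is convex in $s$, so it is largest at an endpoint. This gives $u\le\bar u$. Next,

$$B=\int_t^\theta(m(s)-m(t))\,ds\ge\frac1{\bar u}\int_t^\theta(m(s)-m(t))\,m'(s)\,ds=\frac{(m(\theta)-m(t))^2}{2\bar u}.$$

(d) By (a) and (b), $\rho+\rho^2\lesssim re^{(1/5+2\delta)B}$. By (c), $(y_k-m(\theta))^2\lesssim e^{2\delta B}(\ell^2+u(\theta))$. Therefore

$$\operatorname{tr}G_{\nu_\alpha}(\theta)\lesssim e^{(-4/5+4\delta)B}\big(r+r\ell^2/u(\theta)\big),$$

and (8) finishes the proof. ∎

### 3.2 Separated collections

A finite collection of tangents is **separated** if $g_\alpha(t_{\alpha'})\ge3$ for all distinct members $\alpha,\alpha'$, where $t_{\alpha'}$ is the base point of $\alpha'$.

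**Lemma 4** *For a separated collection, $\sum_\alpha\operatorname{tr}G_{\nu_\alpha}(\theta)\lesssim1$ at every $\theta\in J$.*

**Proof:** If $t_\alpha<t_{\alpha'}\le s$, then $g_\alpha-g_{\alpha'}$ is affine and nondecreasing, so $g_\alpha(s)\ge g_{\alpha'}(s)+3$. Applying the same argument on the other side of $s$, we obtain

$$\sum_\alpha e^{-g_\alpha(s)}\lesssim1\qquad\text{for all }s\in J. \tag{10}$$

By Lemma 3(d) and symmetry, it remains to bound the sum of $re^{-B/2}$ over the tangents with $t\le\theta$.

*Tangents with $\ell\tau\ge1$.* By Lemma 3(a), by (8) applied at $s$, and by (5),

$$re^{-B/2}\lesssim\int_t^\theta(\theta-s)\,u(s)\,e^{-g_\alpha(s)}\,e^{-B(\theta,s)/2}\,ds .$$

Since $(\theta-s)u(s)=-\partial_sB(\theta,s)$, (10) shows that the sum of these terms is $\lesssim\int_0^\infty e^{-b/2}db$.

*Tangents with $\ell\tau<1$.* List their base points as $t_1<\dots<t_n$, and index the other quantities accordingly. Here $r_j\le ep_j$. We claim that

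$$B(t_j,t_{j-1})\ge p_j/6\qquad(j\ge2). \tag{11}$$

Since $p_j\le1$, we may assume $B(t_j,t_{j-1})\le1$. Separation and the bound $|L_{j-1}|(t_j-t_{j-1})<1$ give

$$\log\frac{u(t_j)}{u(t_{j-1})}\ge2-2\delta>\log3.$$

By Lemma 3(c), $u\le2u(t_j)$ on $[t_{j-1},t_j]$. Let $s$ be a point of this interval with $\ell_j(t_j-s)\le1$. Then $B(s,t_j)\le u(t_j)(t_j-s)^2\le1$, and (7) gives $u(s)\ge e^{-1-\delta}u(t_j)\ge u(t_j)/3$. So $t_{j-1}$ is not such a point, that is, $t_{j-1}<t_j-1/\ell_j$. Integrating $(t_j-s)u(s)$ over $[t_j-1/\ell_j,t_j]$ proves (11).

Put $b_j=B(\theta,t_j)$. By (5) and (11), the intervals $[b_j,b_j+p_j/6)$, $j\ge2$, are disjoint. Hence $\sum_jp_je^{-b_j/2}\lesssim1+\int_0^\infty e^{-b/2}db$. ∎

### 3.3 The base measure

**Proposition 1** *Under (4), there is a finitely supported measure $\nu$ such that the eigenvalues of $G_\nu(\theta)$ lie in $[1/K_1,K_1]$ for all $\theta\in J$.*

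**Proof:** Let $E_+$ and $E_-$ be the sets of base points of tangents with $\epsilon=1$ and $\epsilon=-1$. They cover $J$, and $\min J\in E_-$, $\max J\in E_+$. They are closed, because the slopes at interior points are bounded. Points of $E_+\cap E_-$ admit the slope $L=0$. Define the compact set

$$E_0=\{\theta\in J:\ B(\theta,t)\le1\text{ for some }t\in E_+\cap E_-\}.$$

*Step 1: choice of $\nu$.* Cover $E_+$ by the relatively open intervals $\{g_\alpha<3\}$, where $\alpha$ has sign $+1$. Cover $E_-$ in the same way with sign $-1$. Cover $E_0$ by the intervals $\{B(\cdot,t)<3/\delta\}$, where $\alpha=(t,0,1)$ is a tangent.

From each cover take a minimal finite subcover. When a minimal cover by intervals is listed from left to right, its odd-numbered members are pairwise disjoint, and so are its even-numbered members. Each interval contains its own base point. In view of (8), the chosen tangents therefore form at most six separated collections. Let $\nu$ be the sum of their measures $\nu_\alpha$. Lemma 4 gives

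$$\operatorname{tr}G_\nu(\theta)\lesssim1. \tag{12}$$

It remains to prove $\det G_\nu(\theta)\gtrsim1$.

*Step 2: two useful atoms.* For each $s\in E_+$ there are $y$ and $\ell\gtrsim\sigma(s)$ with

$$Q_s\{y\}\gtrsim\frac{u(s)}{\ell^2},\qquad Q_s\{y+\ell\}\gtrsim\frac{u(s)^2}{\ell^4},\qquad y-m(s)\ge\ell-C_1\sigma(s). \tag{13}$$

Indeed, take a chosen tangent of sign $+1$ with $g_\alpha(s)<3$, and let $y=y_1$. By (8), $B(s,t)<3/\delta$ and $r\asymp u(s)/\ell^2$. Lemma 3(a,b) gives $\rho\asymp r\lesssim1$. This yields $\ell\gtrsim\sigma(s)$ and both bounds on the masses. The last inequality is clear if $t\ge s$. If $t<s$, then $u(t)\lesssim u(s)$ by (7), so Lemma 3(c) gives $m(s)-m(t)\lesssim\sigma(s)$.

*Step 3: $Q_\theta(\mathbb R)\gtrsim1$.* If $\theta\in E_0$, some chosen tangent has $L=0$ and $B<3/\delta$. It has $\rho\asymp r=1$, which suffices.

Let $\theta\notin E_0$. The interval $N=\{s\in J:B(\theta,s)\le1\}$ misses $E_+\cap E_-$. Being connected, it misses one of $E_+$ and $E_-$, and by symmetry we may suppose that it misses $E_-$. Then $a=\min N$ is not $\min J$, so $B(\theta,a)=1$. All tangent slopes on $[a,\theta]$ are positive, so $u$ increases there. Consequently

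$$\sigma(s)(\theta-s)\le\sqrt{2B(\theta,s)}\le\sqrt2\qquad(a\le s\le\theta).$$

Suppose that $\ell\le2C_1\sigma(s)$ in (13) for some $s\in[a,\theta]$. Then (6) gives $Q_\theta\{y\}\ge e^{-\sqrt2C_1-1}Q_s\{y\}\gtrsim1$.

Otherwise, (13) gives $\int(x-m(s))_+^2\,Q_s(dx)\gtrsim u(s)$ for every $s\in[a,\theta]$. Put $\xi=(x-m(s))_+$ and $w=\xi\,(\theta-s)$. By (6),

$$1=\int_a^\theta(\theta-s)u(s)\,ds\lesssim\int Q_\theta(dx)\int_a^\theta we^{-w}\,\xi\,ds .$$

Since $\xi$ is nonincreasing in $s$, we have $\xi\le-\partial_sw$ almost everywhere. The inner integral is therefore at most $\int_0^\infty we^{-w}dw=1$, and the claim follows.

*Step 4: the determinant.* We have

$$\det G_\nu(\theta)=\frac1{2u(\theta)}\iint(x-x')^2\,Q_\theta(dx)\,Q_\theta(dx').$$

By symmetry let $\theta\in E_+$, and apply (13) at $s=\theta$. By Step 3, (12) and Chebyshev's inequality, there is $C_2$ such that the set $X=\{x:|x-m(\theta)|\le C_2\sigma(\theta)\}$ has $Q_\theta(X)\gtrsim1$.

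If $\ell\ge2(C_1+C_2)\sigma(\theta)$, then $y$ is at distance at least $\ell/2$ from $X$, so $\{y\}\times X$ contributes $\gtrsim u(\theta)$ to the double integral. Otherwise $\ell\asymp\sigma(\theta)$, and the pair $(y,y+\ell)$ contributes $\gtrsim u(\theta)$. In both cases $\det G_\nu(\theta)\gtrsim1$. ∎

## 4 Approximation by Exponential Families

Proposition 1 compares variances at equal natural parameters, whereas (2) requires a comparison at equal means. The difference matters, because errors in the variance accumulate in the mean, and a small shift of the mean can change the target variance by an arbitrarily large factor. We compensate for the shift by a fixed point argument, and then prove the main theorem.

### 4.1 Expectation parameters

**Proposition 2** *Let $V>0$ on an open interval $S$, with $V(\mu)+\mu^2$ convex. There is a family with $S_\nu\supseteq S$ and $V/K_2\le V_\nu\le K_2V$ on $S$.*

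**Proof:** We first treat a compact interval $[a,b]\subset S$, on which $V$ is Lipschitz. Put $\Lambda=4K_1^2$. Let $\mathcal G$ be the set of functions $\gamma$ on $[a,b]$ with $\gamma(a)=0$ and all difference quotients in $[1/\Lambda,\Lambda]$. This is a compact convex subset of $C[a,b]$.

*Step 1: a target for each $\gamma$.* On $[0,\gamma(b)]$ put $f=V\circ\gamma^{-1}$ and $U_\gamma=\operatorname{env}_{\delta/2}f$. Let $x_1<x<x_2$, with $x=\lambda x_1+(1-\lambda)x_2$. Passing to the preimages of these points multiplies each distance by at most $\Lambda$, and each barycentric weight by at most $\Lambda^2$. The convexity of $V(\mu)+\mu^2$ therefore gives

$$f(x)\le\Lambda^2\,[\lambda f(x_1)+(1-\lambda)f(x_2)+(x-x_1)(x_2-x)].$$

Hence

$$\frac{\delta}{2\Lambda^2}\,V(\mu)\le U_\gamma(\gamma(\mu))\le V(\mu)\qquad(a\le\mu\le b). \tag{14}$$

The convex envelope of a Lipschitz function on a compact interval is Lipschitz, so $U_\gamma$ is Lipschitz.

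Let $\theta_\gamma(x)=\int_0^xdy/U_\gamma(y)$, and let $J_\gamma$ be its range. Define $\psi_\gamma$ on $J_\gamma$ by $\psi_\gamma(0)=0$ and $\psi_\gamma'=\theta_\gamma^{-1}$. At the point $\theta_\gamma(x)$,

$$\psi_\gamma=\int_0^x\frac{y\,dy}{U_\gamma(y)},\qquad\psi_\gamma'=x,\qquad\psi_\gamma''=U_\gamma(x). \tag{15}$$

The derivative of $\log\psi_\gamma''+\delta\psi_\gamma$ equals $U_\gamma'(x)+\delta x$ almost everywhere, and this is nondecreasing. So (4) holds, and Proposition 1 supplies a measure $\nu_\gamma$.

*Step 2: a continuous choice.* Rescale $[0,\gamma(b)]$ to $[0,1]$ by $x=z\gamma(b)$. The rescaled function $f(x)+\delta x^2/2$ depends continuously on $\gamma$ in the uniform norm, and taking convex envelopes does not increase uniform distances. By (14), it follows that $\theta_\gamma(x)$ and the three quantities in (15) are continuous functions of $(\gamma,z)\in\mathcal G\times[0,1]$.

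Consequently, for all $\gamma'$ near $\gamma$, the Gram matrices of $\nu_\gamma$ relative to $\psi_{\gamma'}$ have eigenvalues in $[1/(2K_1),2K_1]$. Cover $\mathcal G$ by finitely many such neighborhoods, with centers $\gamma_i$. Take a subordinate partition of unity $\omega_i$, and put

$$\nu(\gamma)=\sum_i\omega_i(\gamma)\,\nu_{\gamma_i}.$$

Gram matrices are linear in the measure, so $\nu(\gamma)$ satisfies the same eigenvalue bounds relative to $\psi_\gamma$. Its log-partition function $\Psi_\gamma$ thus satisfies

$$\frac{\Psi_\gamma''(\theta)}{\psi_\gamma''(\theta)}=\frac{\min_c\int(x-c)^2\,Q_\theta(dx)}{\psi_\gamma''(\theta)\,Q_\theta(\mathbb R)}\in[1/\Lambda,\Lambda]\qquad(\theta\in J_\gamma). \tag{16}$$

*Step 3: the fixed point.* On $[0,\gamma(b)]$ define

$$H_\gamma(x)=a+\Psi_\gamma'(\theta_\gamma(x))-\Psi_\gamma'(0),$$

and extend $H_\gamma$ to $[0,\infty)$ with slope one. By (15) and (16), its slopes lie in $[1/\Lambda,\Lambda]$. Hence $\gamma\mapsto H_\gamma^{-1}|_{[a,b]}$ maps $\mathcal G$ into itself, and it is continuous by Step 2. By Schauder's fixed point theorem, some $\gamma$ satisfies $H_\gamma(\gamma(\mu))=\mu$ for all $\mu\in[a,b]$.

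Translate $\nu(\gamma)$ by $a-\Psi_\gamma'(0)$. At the natural parameter $\theta_\gamma(\gamma(\mu))$, the resulting family has mean exactly $\mu$. By (14)–(16), its variance there is $\asymp V(\mu)$, with constants independent of $V$, $a$ and $b$.

*Step 4: exhaustion.* Apply this to compact intervals increasing to $S$, obtaining variance functions $V_n$. The functions $V_n(\mu)+\mu^2$ are convex by Lemma 1, and they are locally uniformly bounded. So a subsequence of the $V_n$ converges locally uniformly on $S$ to a function $W\asymp V$.

Fix $\mu_0\in S$, and let $P_n$ be the member of the $n$th family with mean $\mu_0$. Then $\phi_{P_n}(\mu)=\int_{\mu_0}^\mu(\mu-y)\,dy/V_n(y)$. These functions and their derivatives converge locally uniformly to $\tilde\phi(\mu)=\int_{\mu_0}^\mu(\mu-y)\,dy/W(y)$ and its derivative. Hence $\psi_{P_n}\to\tilde\phi^*$ on the open interval $\Gamma=\tilde\phi'(S)$, which contains $0$.

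It follows that the $P_n$ are tight, and that $e^{\theta x}$ is uniformly integrable for each $\theta\in\Gamma$. Any weak limit point $\nu$ therefore has $\psi_\nu=\tilde\phi^*$ on $\Gamma$. Thus $S\subseteq S_\nu$ and $V_\nu=W$ on $S$. ∎

### 4.2 Distortion Theorem

**Theorem 1** *There is an absolute constant $K_0$ such that every strictly convex differentiable function $\phi$ on an open interval $S$ satisfies*

$$\kappa(\phi)\le\Delta(\phi)\le K_0\,\kappa(\phi).$$

*If $\kappa(\phi)<\infty$, some family satisfies (2) with $K=K_0\kappa(\phi)$. If in addition $D_\phi$ is coercive, that family is regular and its mean space is $S$.*

**Proof:** Suppose that (2) holds. Add the inequalities for $(x,\mu)$ and $(\mu,x)$, divide by $(x-\mu)^2$, and let $x\to\mu$. This gives

$$V_\nu\le V_-\le V_+\le KV_\nu. \tag{17}$$

By Lemma 1, $V_\nu=\operatorname{env}_1V_\nu\le\operatorname{env}_1V_-$. Hence $V_+\le K\operatorname{env}_1V_-$, so $\kappa(\phi)\le K$.

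Conversely, let $\kappa=\kappa(\phi)<\infty$ and $U=\operatorname{env}_1V_-$. Then $V_+/\kappa\le U\le V_-$, and $U(\mu)+\mu^2$ is convex. Apply Proposition 2 to $U$, and pass to the average of $n=\lceil K_2\rceil$ independent observations. This keeps the mean space and divides the variance function by $n$. The new family satisfies (17) with $K=nK_2\kappa$.

By (17), the continuous functions $\phi_\nu'-\phi'$ and $K\phi'-\phi_\nu'$ have nonnegative Dini derivatives everywhere, so they are nondecreasing. Thus $\phi_\nu-\phi$ and $K\phi-\phi_\nu$ are convex, which is (2). The last assertion follows from Lemma 2. ∎

**Theorem 2** *Let $\phi(x)=\sum_{i=1}^d\phi_i(x_i)$ on a product $S$ of open intervals $S_i$, and let $\kappa=\max_i\kappa(\phi_i)$. If $\kappa<\infty$, a product family satisfies (2) with $K=K_0\kappa$. If $D_\phi$ is coercive, then*

$$\kappa\le\Delta(\phi)\le K_0\kappa,$$

*where the infimum defining $\Delta(\phi)$ includes families with dependent coordinates.*

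**Proof:** For the first assertion, take the product of the families given by Theorem 1.

Now let $D_\phi$ be coercive and let (2) hold. By Lemma 2, the family is regular with mean space $S$. Fix $i$ and $\mu\in S$. Put $W=V_\nu(\mu)$, and let $V_\pm$ refer to $\phi_i$. We let $x\to\mu$ in (2), as in the derivation of (17), along two directions.

- Along the coordinate vector $e_i$, the upper bound in (2) gives $V_+(\mu_i)\le K/(W^{-1})_{ii}\le KW_{ii}$.
- Along $v=We_i/W_{ii}$, which has $v_i=1$, the bound $D_\nu(x,y)\ge D_{\phi_i}(x_i,y_i)$ gives $1/V_-(\mu_i)\le v^TW^{-1}v=1/W_{ii}$.

Therefore $W_{ii}\le V_-(\mu_i)\le V_+(\mu_i)\le KW_{ii}$.

The $i$th marginal of any member of the family generates a family on the line. Its natural parameter space is a slice of $\Gamma_\nu$, so it is regular and its mean space is $S_i$. Its variance at the mean $\mu_i$ equals $V_\nu(\mu)_{ii}$ for some $\mu\in S$ with $i$th coordinate $\mu_i$. This family thus satisfies (17) for $\phi_i$, and $\kappa(\phi_i)\le K$ follows as before. ∎

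### 4.3 Examples

**Example 1:** If $1/\phi''$ is any positive convex function, then $\kappa(\phi)=1$ and $\Delta(\phi)\le K_0$. This covers convex piecewise linear functions with arbitrary slopes, and functions growing as fast as $\exp(e^{|\mu|})$. If $1/\phi''$ is not analytic, no multiple of $D_\phi$ is covered by the exact bijection. In that case $\Delta(\phi)>1$, since otherwise Step 4 of Proposition 2 would produce an exact family. So $K_0$ cannot be taken to be $1$. ■

**Example 2:** Let $1/\phi''(\mu)=\mu^q$ on $(0,\infty)$, with $0<q<1$. It is known that no family has this variance function [BE86]. In (3), let $a\to0$ and then $b\to0$. We get $\kappa\ge(1-\lambda)^{q-1}$ for every $\lambda<1$. Hence no family comes within any constant factor. ■

**Example 3:** Let $1/\phi''(\mu)=1+\mu^2\sin^2\mu$ on $\mathbb R$. Then $\phi$ is analytic, and $D_\phi$ is coercive because $\phi''\ge1/(1+\mu^2)$. Taking $a=n\pi$, $b=(n+1)\pi$ and $\lambda=1/2$, with $n\to\infty$, shows that $\Delta(\phi)=\infty$. ■

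## 5 Log-Concave Families

For log-concave families, a corresponding statement holds without separability. Call $\phi\in C^3(S)$ **self-concordant** if $\nabla^2\phi\succ0$, if $\phi\to\infty$ at every boundary point of $S$, and if

$$|\nabla^3\phi(x)[h,h,h]|\le2\|h\|_x^3,\qquad\text{where }\|h\|_x^2=\nabla^2\phi(x)[h,h].$$

This implies $|\nabla^3\phi(x)[h,v,v]|\le2\|h\|_x\|v\|_x^2$ [NN94].

**Theorem 3** *If $\nu$ has a log-concave density, then $\phi_\nu$ is self-concordant. Conversely, let $\phi$ be self-concordant on $S\subseteq\mathbb R^d$, let $\beta\ge36d$, and put $\eta=\sqrt{d/\beta}$. Then the log-concave measure $\nu=e^{-\beta\phi}\mathbf 1_S\,dx$ generates a regular family with mean space $S$, and*

$$e^{-11\eta}\,\beta D_\phi\le D_\nu\le e^{11\eta}\,\beta D_\phi .$$

**Proof:** An integrable log-concave density has exponential tails, so a log-concave family is regular. Every centered real log-concave variable satisfies $|EY^3|\le2(EY^2)^{3/2}$ [BE15, Lemma 2]. Applied to linear marginals, this gives the third-derivative inequality for $\psi_\nu$. The inequality passes to $\phi_\nu$, since $\nabla^3\phi_\nu[h,h,h]=-\nabla^3\psi_\nu[v,v,v]$ and $\nabla^2\phi_\nu[h,h]=\nabla^2\psi_\nu[v,v]$ for $v=\nabla^2\phi_\nu h$. Supporting hyperplanes of $S_\nu$ carry no mass, so the lower semicontinuous function $\psi_\nu^*$ is infinite on $\partial S_\nu$. This proves the first assertion.

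*Step 1: variation of the Hessian.* For $x\ne y$ in $S$, put $w(s)=\|x-y\|_{y+s(x-y)}$, $\lambda(s)=\int_s^1w$ and $R=\lambda(0)$. Self-concordance gives $|w'|\le w^2$, and hence

$$(1-s)w(s)\ge\int_s^1w(s')\,e^{\lambda(s')-\lambda(s)}ds'=1-e^{-\lambda(s)}.$$

It follows that

$$D:=D_\phi(x,y)=\int_0^1(1-s)w(s)^2ds\ge R-1+e^{-R}\ge\frac{R^2}{2+R}.$$

Thus $2R\le2D+2\sqrt{2D}\le\eta+3D/\eta$. Along the segment, the logarithmic derivative of $\nabla^2\phi[v,v]$ is at most $2w$ in absolute value. So for any two points $z,z'$ of the segment,

$$\nabla^2\phi(z)\preceq e^{\eta+3D/\eta}\,\nabla^2\phi(z'). \tag{18}$$

Suppose that $D$ is bounded and one of $x,y$ stays in a compact subset of $S$. Then the bound on $R$ and (18) bound both the other point and its value of $\phi$. So the other point also stays in a compact subset of $S$. In particular $D_\phi$ is coercive, and $Z(b)=\int_Se^{-bD_\phi(x,y)}dx$ is finite for every $b>0$.

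*Step 2: moments.* The member with natural parameter $\beta\nabla\phi(y)$ has density proportional to $e^{-F}$, where $F=\beta D_\phi(\cdot,y)$. Let $X$ have this law, with mean $\mu(y)$ and covariance $\Sigma$, and now put $D=D_\phi(X,y)$.

Convexity and a dilation about $y$ give $Z(c\beta)\le c^{-d}Z(\beta)$ for $0<c\le1$. Equivalently, $Ee^{sD}\le(1-s/\beta)^{-d}$ for $0\le s<\beta$. Taking $s=3/\eta$, and also letting $s\to0$, we obtain

$$Ee^{\eta+3D/\eta}\le e^{7\eta},\qquad D_\phi(\mu(y),y)\le ED\le\eta^2. \tag{19}$$

*Step 3: covariance.* We have

$$(E\nabla^2F)^{-1}\preceq\Sigma\preceq E[(\nabla^2F)^{-1}].$$

The upper bound is the Brascamp–Lieb inequality, valid for a $C^2$ potential with positive definite Hessian on an open convex set [BL76, BL00]. For the lower bound, integrate by parts along lines in a direction $v$. Since $F$ is convex and tends to infinity at both ends of each such line in $S$, we get

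$$E(\partial_vF)^2\le E\nabla^2F[v,v],\qquad E[(X-\mu(y))\,\partial_vF]=v.$$

Cauchy–Schwarz then gives the claim.

By (18) and (19), $\Sigma$ is within a factor $e^{7\eta}$ of $(\beta\nabla^2\phi(y))^{-1}$. It is therefore within a factor $e^{11\eta}$ of $(\beta\nabla^2\phi(\mu(y)))^{-1}$.

The map $y\mapsto\mu(y)$ is a local diffeomorphism of $S$ into itself. Its image is closed in $S$, by (19) and the compactness statement of Step 1, so the map is onto. Hence $\nabla^2\phi_\nu$ is within a factor $e^{11\eta}$ of $\beta\nabla^2\phi$ throughout $S$. Integration along segments compares the divergences, and Lemma 2 gives the remaining assertions. ∎

## 6 Bijections and Clustering

Call two divergences on the same domain **equivalent** if each is at most a constant multiple of the other. Call two regular families equivalent if they have the same mean space and the same is true of their variance functions.

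**Corollary 1** *In every dimension, the map $\nu\mapsto D_\nu$ induces a bijection between the equivalence classes of*

*(a) regular product families, and coercive separable divergences with all $\kappa(\phi_i)<\infty$;*

*(b) log-concave families, and divergences of self-concordant functions.*

**Proof:** Since $\nabla^2\phi_\nu=V_\nu^{-1}$, two families are equivalent exactly when their divergences are. Lemma 1 and the first part of Theorem 3 show that the map takes values in the stated classes. Theorem 2, Lemma 2 and the second part of Theorem 3 show that it is onto. ∎

**Corollary 2** *Suppose that (2) holds. For every finite weighted data set in $S$ and every $k$, a maximum likelihood hard clustering with $k$ members of the family minimizes the loss in Bregman information for $D_\phi$ to within a factor $K$.*

**Proof:** By [BMDG03, Theorems 1 and 2], the best representative of a cluster is its mean, for either divergence, and the loss is the weighted sum of the divergences to these means. By (2), the loss of each partition under $D_\nu$ is between $1$ and $K$ times its loss under $D_\phi$. By (1), minimizing the loss under $D_\nu$ is the same as maximizing the likelihood. ∎

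## 7 Related Work

The closest earlier result is the exact bijection of [BMDG05], which rests on Devinatz's representation theorem for exponentially convex functions [Dev55]. It describes when a divergence equals that of a regular family. Theorem 1 does not replace that exact test. It estimates the distortion of every divergence on the line, including all those that fail the test.

In statistics, the exact question is that of recognizing variance functions. Answers are known for quadratic functions [Mor82], cubic functions [LM90], powers [BE86] and certain polynomials of higher degree [BBE92]. Bar-Lev's criterion treats absolutely monotone functions; see [Bar26] for a recent account. Jørgensen and Martínez [JM97] relate power asymptotics of an infinitely divisible variance function to the canonical measure of the family. These results concern special analytic or asymptotic forms. We know of no earlier characterization of variance functions up to constant factors.

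The selection of sparse supporting lines goes back to Erdős and Kővári [EK56], who approximated maximum modulus functions by power series with positive coefficients; see also [AD15]. That technique controls the values of a Laplace transform. Sections 3 and 4 must instead control the second derivative of its logarithm, as a function of the first. The two-point measures, the Gram matrix bounds and the fixed point argument serve this purpose. The final limit in Proposition 2 is a form of Mora's convergence theorem [Mor90].

Theorem 3 uses more standard tools. Its first assertion is essentially due to Bubeck and Eldan [BE15], and the pairing of the Brascamp–Lieb and Cramér–Rao inequalities appears in [CP23]. For logarithmic barriers of hyperbolic polynomials, Wei [Wei26] proves that all multiples $\beta\ge4096d^2$ are exactly log-partition functions. Theorem 3 gives only an approximation, but it applies to every self-concordant function.
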